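# Partial Repair of Predicted Schedules: A Threshold at Three Times the Overload

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Restricted Assignment with a predicted schedule and a target makespan $T$. The prediction error $\mathcal E$ is the processing volume that must be moved to reach makespan $T$. It is at least the total overload $\hat\Delta$ of the prediction above $T$. Removing all of this overload is W[1]-hard in $\mathcal E$. We ask when a constant fraction of it can be removed in polynomial time, however large the error is.

The answer is a sharp threshold. For every fixed $\delta>0$, if $\mathcal E\le(3-\delta)\hat\Delta$, then an $\Omega(\delta^2)$ fraction can be removed. If $\mathcal E=3\hat\Delta$, then removing any constant fraction is NP-hard, even with two processing times and at most two eligible machines per job.

Without any assumption on the ratio, we obtain total overload at most $\frac59\mathcal E$ in polynomial time and at most $\frac13\mathcal E$ in fixed-parameter time. The constant $\frac13$ is optimal under the Parameterized Inapproximability Hypothesis.

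## 1 Introduction

A learning-augmented algorithm receives a prediction of unknown quality, and its guarantee should degrade gradually with the prediction error [15]. For an NP-hard problem, the prediction is often a candidate solution [3]. The algorithm can always return this candidate after making it feasible, so a basic question is when it can do better.

Several recent works consider offline makespan minimization in this setting. Baba et al. [5] use predicted assignments of large jobs on unrelated machines, and Schieber et al. [18] use trusted advice. Bampis et al. [6] compare encodings of a predicted schedule. They show that exact recovery from a predicted assignment is W[1]-hard in the number of misplaced jobs.

Our starting point is the work of Xefteris [22] on Restricted Assignment, where each job may run only on a given subset of the machines. With error $\mathcal E$ measured by moved load, that work obtains makespan $\mathsf{OPT}+\delta\mathcal E$ for every fixed $\delta>0$. It also repairs the prediction to a target makespan $T\ge\mathsf{OPT}$ in time exponential in $\mathcal E$, and proves that exact repair is W[1]-hard.

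Both algorithms are meant for small errors. Suppose that a large instance has one percent of its volume mispredicted. Then exact repair is too slow, and the additive bound can be weaker than the classical 2-approximation [13]. A single unrepaired machine determines the makespan, so this objective does not register partial progress.

In this work, we measure progress by the *total overload*, the load above $T$ summed over all machines. In [22], this quantity is a lower bound on the error and the starting budget of the repair. As an objective, it is the total late work for the common due date $T$ [21].

### 1.1 Contributions

Let $\hat\Delta$ be the total overload of the prediction, and let $\mathcal E$ be its error with respect to $T$. The ratio $\mathcal E/\hat\Delta\ge1$ is the volume that a full repair moves per unit of overload. Our main result determines the ratios at which a prediction can be improved.

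**Theorems 2 and 4 (Informal).** *For every fixed $\delta\in(0,1]$, a polynomial-time algorithm removes a $\delta^2/400$ fraction of the overload whenever $\mathcal E\le(3-\delta)\hat\Delta$. When $\mathcal E=3\hat\Delta$, removing any constant fraction is NP-hard.*

To see where the number three comes from, follow a unit of overload on its way to free capacity. If it moves at most twice, then one machine takes part in all its moves, and we can search around that machine. With three moves, a large job can displace many small jobs, which must gather on machines that each give up a large job. The choices of the large jobs can then encode a constraint satisfaction problem. The reduction from Multicolored Clique in [22] has this shape, with overload $k(k-1)$ and budget $3k(k-1)$. Our hardness proof is a gap version of that construction.

The difficulty for the algorithm is that even the search around one machine is an NP-hard allocation problem. Solving it approximately would lower the threshold below three. We show that the loss at one machine is recovered in the searches around its neighbors.

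We also give guarantees that hold for every ratio. To our knowledge, the only previous bound on the total overload in terms of the error was $\mathcal E$, attained by the prediction itself.

**Theorems 1 and 3 (Informal).** *One can compute a schedule with total overload at most $\frac59\mathcal E$ in polynomial time, and one with total overload at most $\frac13\mathcal E$ in time $\hat\Delta^{O(\hat\Delta)}$ times a polynomial.*

By Theorem 4, no constant below $\frac13$ is achievable in polynomial time unless P = NP. The same holds in fixed-parameter time under the Parameterized Inapproximability Hypothesis. We do not determine the best polynomial-time constant, which lies in $[\frac13,\frac59]$.

**About the techniques.** We use a two-sided form [7] of the rounding of Shmoys and Tardos [19]. Its analysis for capped loads follows the one for budgeted allocation by Kalaitzis et al. [12]. For unit jobs, our main lemma corresponds to the familiar count of long augmenting paths [11]. The parameterized algorithm uses color coding [2].

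**Related objectives.** Load rebalancing [1] minimizes the makespan subject to a budget on moves. Budgeted allocation [8, 20] maximizes the work completed within $T$. Its guarantees bound the overload by a fraction of the entire processing volume, whereas ours involve only the mispredicted volume.

## 2 Preliminaries

There are $n$ jobs and $m$ machines. Job $j$ has an integer size $p_j\ge1$ and a nonempty set $\Gamma(j)$ of eligible machines. A *schedule* $\sigma$ assigns each job to an eligible machine. We write $L_i(\sigma)$ for the load of machine $i$, and $\mathsf{OPT}$ for the minimum makespan. An integer target $T\ge\mathsf{OPT}$ is part of the input.

For a schedule $\sigma$, the *overload* and the *free capacity* of machine $i$ are
$$d_i=(L_i(\sigma)-T)^+,\qquad f_i=(T-L_i(\sigma))^+ .$$
At most one of them is positive. The *total overload* is $\Delta(\sigma)=\sum_i d_i$.

### 2.1 Prediction Model

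We use the model of [22]. The prediction is an arbitrary map $\hat\pi:[n]\to[m]$. Let $\mathsf{move}(\sigma,\sigma')$ be the total size of the jobs on which two maps differ. This distance satisfies the triangle inequality.

**Definition 1 (Prediction error).** The error $\mathcal E=\mathcal E(T)$ is the minimum of $\mathsf{move}(\sigma^*,\hat\pi)$ over all schedules $\sigma^*$ of makespan at most $T$.

The projected schedule $\hat\sigma$ keeps all eligible predictions and places the other jobs on eligible machines. Put $\hat\Delta=\Delta(\hat\sigma)$. We use two facts from [22]: some schedule $\sigma^*$ of makespan at most $T$ satisfies $\mathsf{move}(\sigma^*,\hat\sigma)\le\mathcal E$, and $\hat\Delta\le\mathcal E$.

### 2.2 Comparing with a Target Schedule

Let $\sigma$ be a schedule, and let $\sigma^*$ have makespan at most $T$. Let $R$ be the set of jobs on which they differ. A job $j\in R$ *leaves* $\sigma(j)$ and *enters* $\sigma^*(j)$. These two machines are its *ends*.

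Let $\mathsf{in}_i$ and $\mathsf{out}_i$ be the total sizes entering and leaving $i$. Define
$$d'_i=(\mathsf{out}_i-\mathsf{in}_i)^+,\quad f'_i=(\mathsf{in}_i-\mathsf{out}_i)^+,\quad \alpha_i=\frac{d'_i}{\mathsf{out}_i},\quad \gamma_i=\frac{f'_i}{\mathsf{in}_i},$$
with $0/0=0$. Since $d_i-f_i+\mathsf{in}_i-\mathsf{out}_i\le0$, we have $d_i\le d'_i$ and $f'_i\le f_i$. Load conservation gives $\sum_i d'_i=\sum_i f'_i$. Denoting this sum by $F$, we get
$$\sum_{j\in R}p_j\alpha_{\sigma(j)}=\sum_{j\in R}p_j\gamma_{\sigma^*(j)}=F\ge\Delta(\sigma). \tag{1}$$

## 3 Error-Dependent Overload Guarantees

In this section, we introduce the fractional reassignments used by both polynomial-time algorithms. We then prove the bound $\frac59\mathcal E$.

### 3.1 Fractional Plans

**Definition 2 (Plan).** A *plan* for $\sigma$ consists of a set $C$ of *core* machines, a *rate* $\tau\in(0,1]$, and numbers $x_{ji}\ge0$ for $i\in\Gamma(j)\setminus\{\sigma(j)\}$, such that $x_j:=\sum_i x_{ji}\le1$ for every job $j$.

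The *volume* of a plan is $\mathsf{vol}=\sum_jp_jx_j$. Its inflows and outflows, with and without capping, are
$$X_i=\sum_j p_jx_{ji},\qquad \tilde X_i=\sum_j\min\{p_j,f_i\}\,x_{ji},$$
$$Y_i=\sum_{j:\sigma(j)=i}p_jx_j,\qquad \tilde Y_i=\sum_{j:\sigma(j)=i}\min\{p_j,d_i\}\,x_j .$$
Its *gain* is $\mathsf{gain}=\sum_i g_i$, where
$$g_i=\begin{cases}\min\{d_i,\ f_i-X_i+Y_i\}&\text{if } i\in C,\\[2pt] \left(1-\frac\tau4\right)\left(\min\{\tilde X_i,\tau f_i\}+\min\{\tilde Y_i,\tau d_i\}\right)-X_i&\text{if } i\notin C.\end{cases}$$

On a core machine, $g_i$ is exactly the fractional decrease in overload. On the other machines, it includes a discount for rounding. For fixed $C$ and $\tau$, the gain is concave and piecewise linear in $x$, so a linear program maximizes it.

**Lemma 1 (Rounding).** *Let $\lambda\ge0$, and consider a plan in which every job with a fractional variable has size at most $\theta$. In polynomial time, one can compute a schedule $\sigma'$ with*
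$$\Delta(\sigma')+\lambda\,\mathsf{move}(\sigma',\sigma)\le\Delta(\sigma)-\mathsf{gain}+\lambda\,\mathsf{vol}+2|C|\theta .$$

*Proof.* Number the jobs by nonincreasing size, and consider two families of sets of variables.

- The first contains, for all $i$ and $k$, the set of variables $x_{ji}$ with $j\le k$.
- The second contains, for all $i$ and $k$, the set of all variables of the jobs $j\le k$ with $\sigma(j)=i$. It also contains the set of variables of each single job.

Both families are laminar. Hence the constraints $z\ge0$ and $\lfloor x(S)\rfloor\le z(S)\le\lceil x(S)\rceil$, over all their sets $S$, define an integral polytope. We can write $x$ as a convex combination of its integral points in polynomial time [7]. This gives a random schedule $\sigma'$ with expected moved load $\mathsf{vol}$.

Take weights $q_1\ge\dots\ge q_n\ge q_{n+1}=0$. The total weight moved onto $i$ is $\sum_k(q_k-q_{k+1})N_k$, where $N_k$ counts the jobs $j\le k$ moved onto $i$. Each $N_k$ takes at most two consecutive values. It is constant if $k$ precedes the first job $k_0$ with a fractional variable. The total weight therefore ranges over an interval of length at most $q_{k_0}$. The same holds for the weight moved off $i$.

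Let $I_i$ and $O_i$ be the sizes moved onto and off $i$. Taking $q_j=p_j$ gives $|I_i-X_i|\le\theta$ and $|O_i-Y_i|\le\theta$. So a core machine has new overload at most $d_i-g_i+2\theta$.

For $i\notin C$, the new overload is at most
$$d_i-\min\{O_i,d_i\}+I_i-\min\{I_i,f_i\}.$$
Suppose that $f_i>0$, and let $W$ be the weight moved onto $i$ for $q_j=\min\{p_j/f_i,1\}$. Then $\min\{I_i,f_i\}=f_i\min\{W,1\}$, and $W$ ranges in some interval $[a,a+1]$ with $a\ge0$. Put $y=\min\{\tilde X_i/f_i,\tau\}\le\mathbb E[W]$.

If $a<1$, concavity gives $\min\{W,1\}\ge a+(1-a)(W-a)$. Hence
$$\mathbb E[\min\{W,1\}]\ge(1-a)y+a^2\ge y-\frac{y^2}4\ge\left(1-\frac\tau4\right)y .$$
If $a\ge1$, the final bound is immediate. The term $\min\{O_i,d_i\}$ is treated in the same way. Thus the expected new overload of $i$ is at most $d_i-g_i$.

The claimed inequality holds in expectation, so it holds for the best schedule in the convex combination. ∎

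Next, we bound the gain of a plan that *follows* $\sigma^*$, meaning that it moves only jobs of $R$, each towards $\sigma^*(j)$. Numbers $a_j,b_j\in[0,p_j]$ are *valid shares* for such a plan if, for every machine $i$,
$$\sum_{j\text{ leaves }i,\ x_j>0}a_j\le d_i,\qquad\sum_{j\text{ enters }i,\ x_j>0}b_j\le f_i .$$
We call $a_j$ the share of $j$ at $\sigma(j)$, and $b_j$ its share at $\sigma^*(j)$.

**Lemma 2 (Accounting).** *Consider a plan that follows $\sigma^*$, has valid shares, and satisfies $x_j\le\tau$ for all $j$. Let $c_j=p_j-a_j-b_j$, and let $o_j$ be the sum of the shares of $j$ at ends outside $C$. Then*
$$\mathsf{gain}\ge\sum_{i\in C}\min\Big\{\sum_{j\text{ enters }i}x_j(p_j-b_j),\sum_{j\text{ leaves }i}x_j(p_j-a_j)\Big\}-\sum_jx_jc_j-\frac\tau4\sum_jx_jo_j .$$

*Proof.* Let $A_i=\sum_{j\text{ leaves }i}x_ja_j$ and $B_i=\sum_{j\text{ enters }i}x_jb_j$. Validity gives $A_i\le\min\{\tilde Y_i,\tau d_i\}$ and $B_i\le\min\{\tilde X_i,\tau f_i\}$.

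For $i\notin C$, it follows that $g_i\ge(1-\frac\tau4)(A_i+B_i)-X_i$. For $i\in C$,
$$g_i\ge\min\{A_i,\ B_i-X_i+Y_i\}=A_i+B_i-X_i+\min\{X_i-B_i,\ Y_i-A_i\}.$$
Sum over all machines, and use $\sum_i(A_i+B_i-X_i)=-\sum_jx_jc_j$. ∎

### 3.2 Smooth Approximation

**Theorem 1 (Smoothness).** *A polynomial-time algorithm outputs a schedule $\sigma'$ with $\Delta(\sigma')\le\frac59\mathcal E$.*

*Proof.* The algorithm finds a plan of maximum gain for $\hat\sigma$ with $C=\emptyset$ and $\tau=\frac23$. It then applies Lemma 1 with $\lambda=0$.

For the analysis, fix $\sigma^*$ of makespan at most $T$ with $\mathsf{move}(\sigma^*,\hat\sigma)\le\mathcal E$. For $j\in R$, write $u$ for the machine it leaves and $v$ for the machine it enters. Call $j$ *direct* if $d'_u>0$ and $f'_v>0$. Consider the plan that follows $\sigma^*$ with $x_j=\frac23$ on direct jobs and $x_j=0$ elsewhere.

The shares $a_j=p_jd_u/\mathsf{out}_u$ and $b_j=p_j\gamma_v$ are valid, and $\sum_{j\in R}a_j=\hat\Delta$. Lemmas 1 and 2 give
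$$\Delta(\sigma')\le\sum_{j\text{ direct}}\left(\tfrac49a_j-\tfrac59b_j+\tfrac23p_j\right)+\sum_{j\in R\text{ not direct}}a_j .$$
Use $a_j\le p_j\alpha_u$, and subtract $\frac12\sum_{j\in R}p_j(\alpha_u-\gamma_v)$, which is zero by (1). With $s_j=\alpha_u+\gamma_v$, we obtain
$$\Delta(\sigma')\le\sum_{j\text{ direct}}p_j\left(\frac59+\frac{2-s_j}{18}\right)+\sum_{j\in R\text{ not direct}}\frac{p_js_j}2 .$$

If $d'_u>0$, then $(1-\alpha_u)\mathsf{out}_u=\mathsf{in}_u$. If $f'_v>0$, then $(1-\gamma_v)\mathsf{in}_v=\mathsf{out}_v$. Therefore
$$\sum_{j\text{ direct}}p_j(2-s_j)\le\sum_{i:d'_i>0}\mathsf{in}_i+\sum_{i:f'_i>0}\mathsf{out}_i .$$
The right-hand side counts no direct job. It counts any other job $k_j\le2$ times. Such a job has $s_j\le1$, and it has $s_j=0$ if $k_j=2$. In every case $s_j/2+k_j/18\le\frac59$. Hence $\Delta(\sigma')\le\frac59\sum_{j\in R}p_j\le\frac59\mathcal E$. ∎

## 4 Partial Repair

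The bound of Theorem 1 improves on $\hat\Delta$ only when $\mathcal E<\frac95\hat\Delta$. In this section, we use core machines to reach every ratio below three. We then give the parameterized algorithm and the matching hardness result.

### 4.1 Repair Oracle

Fix $\varepsilon\le1/16$ such that $1/\varepsilon$ is an integer. Let $\eta_k=\varepsilon^{3^k}$ and $K=3/\eta_{1/\varepsilon}$.

**Definition 3 (Admissible plan).** An *admissible plan* is a plan with $|C|\le K$ and $\tau\in\{\varepsilon,1\}$, together with a set $Q$ of at most $K$ jobs and a number $\theta\in\{0,p_1,\dots,p_n\}$. Each job of $Q$ is moved entirely to one machine, and no other job of size above $\theta$ is moved. The *profit* of the plan is $\mathsf{gain}-\varepsilon\,\mathsf{vol}-2|C|\theta$.

As in the smoothness algorithm of [22], we guess a few jobs and leave the small ones to a linear program. The oracle enumerates $C$, $\tau$, $\theta$, and $Q$ with its destinations. It thus finds an admissible plan of maximum profit by solving $(nm)^{O(K)}$ linear programs.

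### 4.2 Lower Bound on the Remaining Error

The next lemma is the main step. If the oracle finds no profitable plan, then a full repair must move almost three times the current overload.

**Lemma 3 (Local optima are far from the target).** *Let $\mu>0$, and suppose that every admissible plan for $\sigma$ has profit at most $\mu$. Then every schedule $\sigma^*$ of makespan at most $T$ satisfies*
$$3\Delta(\sigma)\le(1+23\varepsilon)\,\mathsf{move}(\sigma^*,\sigma)+(3n+2m/\varepsilon)\mu .$$

*Proof sketch.* For each machine, consider performing all moves of $\sigma^*$ that involve it. The resulting improvements sum to at least $3\Delta(\sigma)-\mathsf{move}(\sigma^*,\sigma)$.

We split the moves at each machine into two plans. One contains only small jobs and runs at rate $\varepsilon$, so its discount is negligible. The other contains the large jobs and the small jobs needed to balance them. It loses a quarter of the benefit of these small jobs. We recover the loss by attaching the same small jobs to the large jobs a second time, in plans at the other ends of the large jobs. The full proof is in Appendix A. ∎

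### 4.3 Global Partial Repair

**Algorithm 1.** PartialRepair$(T,\hat\pi,\delta)$

1. Compute $\hat\sigma$ and set $\sigma\gets\hat\sigma$. If $\hat\Delta=0$, return $\sigma$.
2. Set $\varepsilon\gets1/\lceil140/\delta\rceil$ and $\mu\gets\varepsilon\hat\Delta/(3n+2m/\varepsilon)$.
3. While the oracle finds a plan for $\sigma$ with profit above $\mu$, replace $\sigma$ by the schedule of Lemma 1 with $\lambda=\varepsilon$.
4. Return $\sigma$.

**Theorem 2 (Partial repair below the threshold).** *For every fixed $\delta\in(0,1]$, Algorithm 1 runs in polynomial time. If $\mathcal E\le(3-\delta)\hat\Delta$, its output satisfies*
$$\Delta(\sigma)\le\left(1-\frac{\delta^2}{400}\right)\hat\Delta .$$

*Proof.* By Lemma 1, each iteration lowers the overload by more than $\mu$ plus $\varepsilon$ times the load it moves. So there are at most $\hat\Delta/\mu$ iterations, which is polynomial.

Let $G=\hat\Delta-\Delta(\sigma)$ at termination. By the triangle inequality, $\mathsf{move}(\sigma,\hat\sigma)\le G/\varepsilon$. Hence some $\sigma^*$ of makespan at most $T$ has $\mathsf{move}(\sigma^*,\sigma)\le\mathcal E+G/\varepsilon$. Lemma 3 yields
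$$3(\hat\Delta-G)\le(1+23\varepsilon)\big((3-\delta)\hat\Delta+G/\varepsilon\big)+\varepsilon\hat\Delta .$$
Rearranging gives $(\delta-70\varepsilon)\hat\Delta\le(26+1/\varepsilon)G$. Since $70\varepsilon\le\delta/2$ and $26+1/\varepsilon\le167/\delta$, we get $G\ge\delta^2\hat\Delta/334$. ∎

The exponent of the running time is doubly exponential in $1/\delta$, but it does not depend on the prediction error.

### 4.4 Partial Repair in Fixed-Parameter Time

The exact repair of [22] enumerates the machines that it touches, at a cost of $m^{O(\mathcal E)}$. We avoid this enumeration by allowing jobs that should gather on one machine to end up on different machines.

**Theorem 3 (Parameterized partial repair).** *A schedule with total overload at most $\mathcal E/3$ can be computed in time $\hat\Delta^{O(\hat\Delta)}$ times a polynomial in the input size.*

*Proof.* The algorithm returns the best of $\hat\sigma$ and the schedules constructed below. We may therefore assume that $\mathcal E<3\hat\Delta$. Fix $\sigma^*$ of makespan at most $T$ with $\mathsf{move}(\sigma^*,\hat\sigma)\le\mathcal E$. Then $R$ has fewer than $3\hat\Delta$ jobs, each of size below $3\hat\Delta$. Every overloaded machine is an end of one of them.

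*Guessing.* Give each overloaded machine its own class. Using perfect hash families [2], partition the other machines into classes that each contain exactly one machine touched by $R$. Likewise, color the jobs so that each color occurs exactly once in $R$. For each color, guess the size of its job in $R$ and the classes that this job leaves and enters. The number of possibilities is within the claimed bound. We skip guesses for which the construction fails, and analyze a correct guess.

For a class $c$, let $t_c$ be the positive part of its guessed inflow minus its guessed outflow. A machine of $c$ is *usable* if its free capacity is at least $t_c$. A *candidate* for a color is a job with that color and the guessed size. In each class $c$, choose any usable machine $v_c$ with the following two properties.

1. For each color leaving $c$, machine $v_c$ holds a candidate that is eligible on a usable machine of the destination class.
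2. For each color entering $c$ from an overloaded machine, that machine holds a candidate that is eligible on $v_c$.

The machine of $c$ touched by $R$ qualifies, so $v_c$ exists.

*Two schedules.* Select one move for each color. If the color leaves an overloaded machine, use the move from property 2. Otherwise, use the move from property 1. The selected jobs have different colors, so they are distinct.

Call a move *pinned* if one of its ends is overloaded in $\hat\sigma$. Both ends of a pinned move are chosen machines. Let $\sigma_1$ perform the pinned moves, and let $\sigma_2$ perform all selected moves. In both schedules, each initially overloaded machine has the same load as in $\sigma^*$.

*Analysis.* Consider any other class $c$. Let $I,O$ be its pinned inflow and outflow, and let $I',O'$ be its remaining inflow and outflow. Then $t_c\ge I+I'-O-O'$.

In $\sigma_1$, only $v_c$ changes within $c$. The overload of the class is therefore
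$$A\le(I-O-t_c)^+\le\min\{I,O'\}.$$
In $\sigma_2$, machine $v_c$ loses $O+O'$ and receives at most $I+I'$, so it is not overloaded. The other machines of $c$ receive at most $I'$ in total, and each receiving machine is usable. The overload of the class is therefore
$$B\le(I'-t_c)^+\le(O+O'-I)^+ .$$

If $B=0$, use $2A\le I+O'$. Otherwise, use $2A\le2I$. In both cases $2A+B\le I+O+O'$. Summed over these classes, the right-hand side counts each move at most once. Thus $2\Delta(\sigma_1)+\Delta(\sigma_2)\le\mathcal E$, and one of the two schedules has overload at most $\mathcal E/3$. ∎

### 4.5 Hardness for Partial Repair

The Parameterized Inapproximability Hypothesis (PIH) [14, 10] concerns constraint satisfaction problems with $k$ variables and at most one constraint per pair of variables. It states that, for some constant $\varepsilon_0>0$, no algorithm that is FPT in $k$ distinguishes satisfiable instances from those of value at most $1-\varepsilon_0$. PIH follows from the Exponential Time Hypothesis [10]. Since refutations of the latter have been announced (see [6]), we assume PIH directly. We need it only for the last sentence of the next theorem.

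**Theorem 4 (Hardness at the threshold).** *Fix $\eta\in(0,1)$. Consider instances with two processing times, at most two eligible machines per job, a feasible prediction, $T=\mathsf{OPT}$, and $\mathcal E=3\hat\Delta>0$. Unless P = NP, no polynomial-time algorithm finds a schedule with $\Delta(\sigma)<(1-\eta)\hat\Delta$ on all such instances. Under PIH, no algorithm that is FPT in $\mathcal E$ does so.*

The proof is a reduction from Label Cover and appears in Appendix B. Together with Theorem 2, it gives the threshold.

**Corollary 1 (Threshold).** *Assume P ≠ NP, and fix $\rho\ge1$. A positive constant fraction of the overload can be removed in polynomial time on all instances with $\mathcal E\le\rho\hat\Delta$ if and only if $\rho<3$.*

## 5 Applications

### 5.1 Restricted Assignment

Let $P=\sum_jp_j$. The quantity $\sum_i\min\{L_i(\sigma),T\}=P-\Delta(\sigma)$ is the revenue of a budgeted allocation instance with budgets $T$. Its optimum is $P$, since $T\ge\mathsf{OPT}$. A $\frac34$-approximation for budgeted allocation [8, 20] therefore gives overload at most $P/4$. Taking the better of its output and that of Theorem 1 gives the robust guarantee
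$$\Delta(\sigma)\le\min\left\{\tfrac59\mathcal E,\ \tfrac14P\right\}.$$

Now suppose that $\mathcal E\le\xi P$. Then at most a $5\xi/9$ fraction of the work is late. Since $P\le mT$, at most a $5\xi/(9\beta)$ fraction of the machines have load above $(1+\beta)T$, for every $\beta>0$. These bounds do not deteriorate as the instance grows.

### 5.2 Two-valued Restricted Assignment

For sizes $\{1,p_B\}$, better makespan guarantees are known than for general sizes (see [22]). The threshold for partial repair does not improve. The instances of Theorem 4 are of this form, so Corollary 1 holds unchanged, and Theorem 3 remains optimal under PIH. The same is true for graph balancing, where each job has at most two eligible machines.

## A Proof of Lemma 3

We use the notation of Section 2.2. Let $E=\mathsf{move}(\sigma^*,\sigma)$ and $h_i=\max\{\mathsf{in}_i,\mathsf{out}_i\}$, so that $\sum_ih_i\le2E$. The jobs *at* machine $i$ are the jobs of $R$ that enter it or leave it. These two groups are the *sides* of $i$.

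All plans below follow $\sigma^*$. In each of them, $\theta$ is the largest size of a moved job outside $Q$, or $0$ if there is none.

**Step 1: Shares and local values.** For a job $j$ that leaves $u$ and enters $v$, set
$$a_j=\frac{p_jd_u}{\mathsf{out}_u},\qquad b_j=\min\{p_j\gamma_v,\ p_j-a_j\},\qquad c_j=p_j-a_j-b_j\ge0 .$$
These shares are valid for every plan that follows $\sigma^*$, and $\sum_ja_j=\Delta(\sigma)$.

The plan that moves only $j$, with $Q=\{j\}$, $C=\{u,v\}$ and $\tau=1$, has gain
$$\min\{p_j,d_u\}+\min\{p_j,f_v\}-p_j\ge a_j+p_j\gamma_v-p_j .$$
Its profit is at most $\mu$, so $p_j\gamma_v-b_j=(a_j+p_j\gamma_v-p_j)^+\le\mu+\varepsilon p_j$. By (1),
$$\sum_jb_j\ge F-n\mu-\varepsilon E. \tag{2}$$

For a job $j$ at $i$, let its *far share* $\varphi_i(j)$ be its share at the other end. Let its *weight* $w_i(j)$ be $p_j$ minus its share at $i$. Thus $w_i(j)=c_j+\varphi_i(j)$. For a nonnegative vector $y$ on the jobs at $i$, define
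$$\mathsf{val}_i(y)=\min\Big\{\sum_{j\text{ enters }i}y_jw_i(j),\sum_{j\text{ leaves }i}y_jw_i(j)\Big\}-\sum_{j\text{ at }i}y_jc_j .$$

The two sides of $i$ have weights at least $\mathsf{in}_i-f'_i$ and $\mathsf{out}_i-d'_i$. These two numbers are equal, and summing either over all machines gives $E-F$. Using (2) and $F\ge\Delta(\sigma)$, we get
$$\sum_i\mathsf{val}_i(\mathbf 1)\ge E-F-2\sum_jc_j\ge3\Delta(\sigma)-(1+2\varepsilon)E-2n\mu. \tag{3}$$

**Step 2: Discarding jobs.** For a parameter $\eta$, call a job $j$ at $i$ *large at $i$* if $p_j\ge\eta h_i$. Call it *small at $i$* if $p_j<\eta^3h_i$, and *medium at $i$* otherwise.

For $\eta=\eta_0,\dots,\eta_{1/\varepsilon-1}$, the medium ranges are disjoint. Each job has two ends, so for one of these values the medium jobs have total size at most $2\varepsilon E$, summed over all machines. Fix this value of $\eta$. It satisfies $\eta\le\varepsilon$ and $3/\eta\le K$.

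At each machine $i$, discard the medium jobs. Also discard a large job $j$, with other end $i'$, if both of the following hold:

- $j$ is not large at $i'$;
- either $j$ leaves $i'$ and $p_j>d_{i'}$, or $j$ enters $i'$ and $p_j>f_{i'}$.

A job discarded at one end may be kept at the other. A job that is large at both ends is kept at both.

A discarded large job has far share at most $\eta p_j$. Indeed, if it leaves $i'$ and $a_j>0$, then $\mathsf{out}_{i'}=h_{i'}$ and $d_{i'}<p_j<\eta h_{i'}$. If it enters $i'$ and $b_j>0$, then $\mathsf{in}_{i'}=h_{i'}$ and $f'_{i'}\le f_{i'}<p_j<\eta h_{i'}$.

Discarding $j$ at $i$ lowers $\mathsf{val}_i$ by at most $w_i(j)-c_j=\varphi_i(j)$. The total loss is at most $3\varepsilon E$. Let $\kappa^i$ be the indicator vector of the jobs kept at $i$. By (3),
$$\sum_i\mathsf{val}_i(\kappa^i)\ge3\Delta(\sigma)-(1+5\varepsilon)E-2n\mu. \tag{4}$$

**Step 3: Splitting the jobs at a machine.** Let $H_i\ge H'_i$ be the weights of the kept large jobs on the two sides of $i$. Call these sides *major* and *minor*, respectively. Let $S_i$ and $S'_i$ be the weights of the small jobs on the minor and major sides. Let $t_i$ be the largest number in $[0,1]$ with $t_iS_i\le H_i-H'_i$.

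Define $y^i$ to be $1$ on the kept large jobs, $t_i$ on the small jobs of the minor side, and $0$ elsewhere. Put $z^i=\kappa^i-y^i$, which is supported on small jobs. We claim that
$$\mathsf{val}_i(y^i)+\mathsf{val}_i(z^i)=\mathsf{val}_i(\kappa^i). \tag{5}$$
The minima in these three values are
$$H'_i+t_iS_i,\qquad\min\{S'_i,(1-t_i)S_i\},\qquad\min\{H_i+S'_i,\ H'_i+S_i\}.$$
Either $t_i=1$ or $t_iS_i=H_i-H'_i$. In both cases the first two sum to the third. The remaining terms are linear, which proves (5).

Let $\ell_i=t_i\sum_k\varphi_i(k)$, where the sum is over the small jobs $k$ on the minor side. Call $(i,j)$ an *anchor* if $j$ is a kept large job on the major side of $i$ with $w_i(j)>0$. Its *follow-up* is the vector $\psi^{i,j}$ that equals $t_iw_i(j)/H_i$ on the small jobs of the minor side of $i$, and $0$ elsewhere. With $\ell_{i,j}=\ell_iw_i(j)/H_i$, we have
$$\sum_k\psi^{i,j}_kw_i(k)\le w_i(j),\qquad\sum_k\psi^{i,j}_k\big(w_i(k)-c_k\big)=\sum_k\psi^{i,j}_k\varphi_i(k)=\ell_{i,j}. \tag{6}$$
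The follow-ups at $i$ sum to at most $1$ in each coordinate. Moreover, $\sum_j\ell_{i,j}=\ell_i$. This also holds if $i$ has no anchor, since then $\ell_i\le t_iS_i\le H_i=0$.

**Step 4: Three kinds of plans.**

*(a) The large-job plan of $i$.* Let $Q$ be the set of kept large jobs at $i$. Let $C$ consist of $i$ and their other ends, and let $\tau=1$. Each side of $i$ has at most $1/\eta$ large jobs, so $|Q|,|C|\le3/\eta$.

Let $\mathcal A_i$ be the set of anchors $(i',j)$ with $j\in Q$ and $i'\ne i$. For each $i'\in C\setminus\{i\}$, form the vector $\sum_{j:(i',j)\in\mathcal A_i}\psi^{i',j}$. Let $x$ be the coordinatewise maximum of these vectors and $y^i$. We bound the terms of Lemma 2 in turn.

- The minimum at $i$ is at least the minimum in $\mathsf{val}_i(y^i)$, since $x\ge y^i$.
- At $i'\in C\setminus\{i\}$, the anchor jobs are moved entirely and lie on the major side. Their follow-ups lie on the minor side. By (6), the minimum at $i'$ is at least the total weight of these follow-ups.
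- Since all $c_k$ are nonnegative, $\sum_kx_kc_k$ is at most the sum of the corresponding costs of $y^i$ and of the follow-ups.
- A moved job with an end outside $C$ is not in $Q$. Its value $x_k$ comes from its unique end in $C$, and $o_k$ is its far share as seen from that end. Hence $\sum_kx_ko_k\le\ell_i+\sum_{(i',j)\in\mathcal A_i}\ell_{i',j}$.

Together with (6), these bounds give
$$\mathsf{gain}\ge\mathsf{val}_i(y^i)-\frac14\ell_i+\frac34\sum_{(i',j)\in\mathcal A_i}\ell_{i',j}. \tag{7}$$
For $(i',j)\in\mathcal A_i$, we have $h_{i'}\le p_j/\eta\le h_i/\eta$. Thus $\theta\le\eta^2h_i$ and $2|C|\theta\le6\varepsilon h_i$.

*(b) The plan of an anchor $(i,j)$ whose job is not large at its other end $i'$.* Let $Q=\{j\}$, $C=\{i,i'\}$ and $\tau=1$. The plan moves $j$ entirely, together with $\psi^{i,j}$.

Suppose that $j$ leaves $i'$. Since $j$ was kept at $i$, we have $p_j\le d_{i'}$. All jobs of the follow-up leave $i$, so $j$ is the only moved job that leaves $i'$. For this plan, we may therefore raise the share of $j$ at $i'$ to $p_j$, and the shares remain valid. If $j$ enters $i'$, the symmetric argument applies with $f_{i'}$.

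After this change $c_j\le0$, while $w_i(j)$ is unchanged. The minimum at $i'$ in Lemma 2 is nonnegative. Lemma 2 and (6) give
$$\mathsf{gain}\ge\tfrac34\ell_{i,j}. \tag{8}$$
Here $\theta\le\eta^3h_i\le\eta^2p_j$, so $2|C|\theta\le4\varepsilon^2p_j$. Each job gives rise to at most one such plan.

*(c) The small-job plan of $i$.* Let $Q=\emptyset$, $C=\{i\}$, $\tau=\varepsilon$ and $x=\varepsilon z^i$. Lemma 2 gives
$$\frac{\mathsf{gain}}\varepsilon\ge\mathsf{val}_i(z^i)-\frac\varepsilon4(\mathsf{in}_i+\mathsf{out}_i). \tag{9}$$
Here $2|C|\theta/\varepsilon\le2\varepsilon^2h_i$.

**Step 5: Summation.** All these plans are admissible. Sum them with coefficient $1$ for kinds (a) and (b), and coefficient $1/\varepsilon$ for kind (c). The coefficients total at most $n+2m/\varepsilon$.

Every anchor contributes exactly once. If its job is large at both ends, it contributes to (7) at the other end. Otherwise, it contributes to (8). The terms $\frac34\ell_{i,j}$ therefore cover the losses $\frac14\ell_i$. By (5) and (7)–(9), the weighted sum of the gains is at least
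$$\sum_i\mathsf{val}_i(\kappa^i)-\frac{\varepsilon E}2 .$$

The weighted sum of the volumes is at most $5E$. Of this, $2E$ accounts for the vectors $y^i$ and $z^i$, another $2E$ for the follow-ups, and $E$ for the anchor jobs in (b). The weighted sum of the terms $2|C|\theta$ is at most $12\varepsilon E+8\varepsilon^2E\le12.5\,\varepsilon E$.

Since every profit is at most $\mu$, we conclude that
$$(n+2m/\varepsilon)\mu\ge\sum_i\mathsf{val}_i(\kappa^i)-18\varepsilon E .$$
Combining this with (4) proves the lemma. ∎

## B Proof of the Hardness Result

*Proof of Theorem 4.* A Label Cover instance is a bipartite multigraph on $U\cup V$, with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for every edge $e$. A labeling $\ell$ satisfies $e=uv$ if $\pi_e(\ell(u))=\ell(v)$. The value of the instance is the largest fraction of edges that a labeling satisfies.

For every fixed $\eta>0$, it is NP-hard to distinguish value $1$ from value at most $\eta$, even when the degrees are bounded by a constant [4, 17, 9]. Under PIH, this gap problem, without the degree bound, is not FPT in the number of edges. To see this, take the constraint–variable game of a PIH instance. It is a Label Cover instance of value $1$ or at most $1-\varepsilon_0/2$. By [16], a number of parallel repetitions depending only on $\varepsilon_0$ and $\eta$ lowers the latter value to at most $\eta$.

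**Regularization.** Delete isolated vertices, and let $r\ge2$ be twice the least common multiple of the products $\deg(u)\deg(v)$ over all edges. Replace each vertex $w$ by $\deg(w)$ copies. Replace each edge $uv$ by $r/(\deg(u)\deg(v))$ parallel edges between every copy of $u$ and every copy of $v$.

The new graph is $r$-regular, and both sides have the same size $N$. Satisfiability is preserved. The value does not increase, since a labeling of the copies can be decoded by choosing a random copy of each vertex. In the NP-hard case, $r$ is a constant. In the parameterized case, $r$ and $N$ are bounded by a computable function of the parameter.

**Construction.** Let $T=r|\Sigma|$. We create four layers of machines.

1. For each $u\in U$, machine $S_u$ holds one job of size $r$ for every $a\in\Sigma$. This job is also eligible on $M_{u,a}$.
2. For each $u\in U$ and $a\in\Sigma$, machine $M_{u,a}$ holds one unit job for every edge $e=uv$. This job is also eligible on $M_{v,\pi_e(a)}$.
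3. For each $v\in V$ and $b\in\Sigma$, machine $M_{v,b}$ holds one job of size $r$. This job is also eligible on $S_v$.
4. For each $v\in V$, there is a machine $S_v$.

Add unit jobs with a single eligible machine until the loads are $T+r$ in layer 1, $T$ in layers 2 and 3, and $T-r$ in layer 4. This placement is the prediction. It has $\hat\Delta=rN$, and the average load is exactly $T$.

**Completeness.** Let $\ell$ satisfy all edges. For each $u$, move the job of label $\ell(u)$ from $S_u$ to $M_{u,\ell(u)}$, and move all $r$ edge jobs off that machine. Each $M_{v,\ell(v)}$ then receives exactly $r$ unit jobs, and we move its large job to $S_v$. All loads become $T$, so $\mathsf{OPT}=T$.

Every schedule of makespan $T$ has all loads equal to $T$. Jobs move only from one layer to the next, so volume exactly $rN$ must cross each of the three gaps. Hence $\mathcal E=3rN=3\hat\Delta$.

**Soundness.** Suppose that the value is at most $\eta$, and let $\sigma$ be any schedule. If at least two large jobs have left some $S_u$, return one of them. This leaves $S_u$ with load at most $T$. If at least two large jobs have entered some $S_v$, return one of them. This lowers the overload of $S_v$ by $r$ and raises another overload by at most $r$. Neither operation increases $\Delta(\sigma)$.

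We may thus assume that at most one large job has moved for each vertex. The moved large jobs define a partial labeling $\ell$. Let $W$ consist of

- the machine $S_u$ for each unlabeled $u\in U$;
- the machine $M_{u,\ell(u)}$ for each labeled $u\in U$;
- every machine of layer 3 that still holds its large job.

After the large jobs alone have moved, $\sum_{i\in W}(L_i-T)=rN$. A unit job leaves $W$ only by going from some $M_{u,\ell(u)}$ to some $M_{v,\ell(v)}$, in which case $\ell$ satisfies its edge. There is at most one such job per edge, and at most $\eta rN$ edges are satisfied. Therefore
$$\Delta(\sigma)\ge\sum_{i\in W}(L_i(\sigma)-T)\ge(1-\eta)\hat\Delta .$$

Finally, suppose that an algorithm as in the theorem exists. Run it on the constructed instance, and stop it at its time bound for error $3rN$. If the Label Cover instance is satisfiable, it returns a schedule with overload below $(1-\eta)\hat\Delta$. If the value is at most $\eta$, no such schedule exists. This decides the gap problem and proves both claims. ∎
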